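\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{teo}{Theorem}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cV}{\mathcal V}

\title{Conditionally Gaussian overlap fluctuations in spin systems with a bounded quadratic replica coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider an arbitrary Hamiltonian on $N$ Ising spins, assuming only that a small quadratic coupling between two replicas changes the extensive free energy by a bounded amount. We prove that, in every subsequential limit, the thermal fluctuations of the overlaps on the scale $1/\sqrt N$ are independent Gaussian variables, conditionally on one label for each replica. If the Hamiltonian contains an independent Gaussian random field, the conditional variance does not depend on the labels. The first statement comes from a theorem on inner products of independent random vectors, which holds when their moments grow more slowly than those of a Poisson law and fails at the Poisson rate. The proof rests on a positivity property of conditional cumulants.
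\end{abstract}

\section{Introduction}

At high temperature, the overlaps of the Sherrington-Kirkpatrick (SK) model have Gaussian fluctuations of order $1/\sqrt N$. At zero field this goes back to \cite{alr}, \cite{cn}. In a field it was proved by Guerra and Toninelli \cite{gt} and by Talagrand \cite{tal}. Kusuoka and Nakajima \cite{kn} have recently obtained the limit law of one overlap in the whole open Almeida-Thouless region. Similar theorems hold for other mean field models \cite{ccm}, \cite{sw}, \cite{dk}. Each of these proofs uses the particular form of the Hamiltonian.

The argument of \cite{gt} has two parts. The first, taken from \cite{quad}, bounds the free energy of two replicas coupled by the square of the overlap fluctuation. The second uses the cavity equations to show that the fluctuations are Gaussian. The first part looks like a mere tail estimate. We ask how much of the Gaussian law it already contains, for a Hamiltonian about which nothing else is known.

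We find that the bound alone, for any Hamiltonian, forces the following structure on every subsequential limit of the thermal fluctuations. Each replica carries an independent label, and given the labels the overlaps are independent and Gaussian. If a Gaussian random field is also present, the conditional variance is the same for all pairs of replicas. Under the same bound and in the same field, two conditions on the two-point function then give the thermal part of the limit law of \cite{gt}. We also prove a central limit theorem for the overlaps of centered spins under any measure whose covariance matrix is bounded uniformly in the external field. Examples show that the labels cannot be dispensed with. We do not enlarge the known region for the SK model, and we do not study the fluctuations of the mean overlap from sample to sample.

The closest general result is the Dovbysh-Sudakov representation of exchangeable Gram matrices \cite{ds}. It describes overlaps on their macroscopic scale, where they are functions of the labels. On our scale the diagonal of the Gram matrix may diverge, and noise attached to pairs of replicas survives. The Aldous-Hoover theorem \cite{ald} allows this noise to have any law, and our point is that it must be Gaussian. Normal approximation of inner products has been studied for log-concave measures in \cite{jlv}, \cite{liu}. Linear statistics of high temperature Ising models are treated in \cite{fxz}.

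Several ideas are borrowed. Lower bounds on moments of inner products by tensor powers are due to Sidelnikov \cite{sid}; we use cumulant tensors in their place. Theorems of Marcinkiewicz type are a known route to normality, see \cite{lo}, \cite{ms}. The small increase of the field in Section \ref{field} is close to stochastic stability \cite{ac} and to stochastic localization \cite{eld}.

Sections \ref{model} and \ref{results} contain the definitions and the statements. Sections \ref{labels} and \ref{cumulants} provide two tools, labelled limits and the positivity of cumulants. We prove the conditional Gaussian law in Section \ref{limit} and treat the random field in Section \ref{field}. Examples and open questions follow in Sections \ref{examples} and \ref{outlook}.

\section{The model}
\label{model}

Let $\mu_N$ be any probability measure on $\{-1,1\}^N$, possibly random. It represents the Boltzmann weight of an arbitrary Hamiltonian, with its own disorder. For $x\ge0$ the Gibbs state is
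\begin{equation}
\Omega(\sigma)\propto\mu_N(\sigma)\exp\Big(\sqrt x\sum_iJ_i\sigma_i\Big),
\end{equation}
where the $J_i$ are standard Gaussian variables, independent of each other and of $\mu_N$. We also write $\Omega$ for the average over independent replicas $\sigma^1,\sigma^2,\ldots$ in the same disorder. The overlaps and their thermal fluctuations are
$$q_{ab}=\frac1N\,\sigma^a\cdot\sigma^b,\qquad \xi_{ab}=\sqrt N\big(q_{ab}-\Omega(q_{12})\big),\qquad a\ne b.$$
Let $\cL_N$ be the law of the array $(\xi_{ab})_{a<b}$ under $\Omega$. It is a random probability measure on a countable product of real lines.

Let $m$ and $G$ be the mean and the covariance matrix of $\sigma$ under $\Omega$, and put
$$\tau=N^{-1/4}(\sigma-m),\qquad u=N^{-1/2}\,m\cdot(\sigma-m),\qquad\zeta_{ab}=\tau^a\cdot\tau^b.$$
As in \cite{tal}, we have the decomposition
\begin{equation}
\label{dec}
\xi_{ab}=u_a+u_b+\zeta_{ab},
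\end{equation}
where $u_a$ is the average of $\xi_{ab}$ over $\sigma^b$. The variances of the two kinds of terms are
$$\chi_N=\Omega(\zeta_{12}^2)=\frac1N\Tr G^2,\qquad D_N=\Omega(u^2)=\frac1N\,m\cdot Gm.$$
The first is the spin glass susceptibility.

A \emph{kernel} on a probability space $(\cV,\rho)$ is a real symmetric function in $L^2(\rho\otimes\rho)$. We identify it with its integral operator, whose norm we denote by $\|\cdot\|$. The kernel is \emph{positive} if this operator is positive semidefinite. Throughout, $V_1,V_2,\ldots$ are independent with law $\rho$, and the $z_{ab}$ are independent standard Gaussian variables, independent of the $V_a$.

\section{The quadratic coupling bound and the main results}
\label{results}

Our assumption on the spin system is that, for some $\lambda>0$,
\begin{equation}
\tag{Q}
K_N\equiv\Omega\big(e^{\lambda\xi_{12}^2/2}\big)\quad\hbox{is bounded in probability.}
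\end{equation}
The centering is immaterial, since the same bound with another centering implies (Q) for every smaller $\lambda$. For the SK model, in the triangular region of \cite{quad}, \cite{gt}, one knows that
$$E\ln\Omega\big(e^{N\lambda(q_{12}-\bar q)^2/2}\big)\le k,$$
where $\bar q$ is the replica symmetric overlap. Thus (Q) holds there.

We begin with a statement in which spins play no role.

\begin{teo}
\label{gram}
For each $N$, let $\tau^1,\tau^2,\ldots$ be i.i.d.\ bounded random vectors in a Euclidean space of any dimension, and let $R_{ab}=\tau^a\cdot\tau^b$. Assume that the numbers $M_n=\limsup_N(E|R_{12}|^n)^{1/n}$ are finite and that
\begin{equation}
\label{growth}
M_n=o(n/\ln n).
\end{equation}
Then every subsequential limit in law of $(R_{ab})_{a<b}$ has the form
$$c_1(V_a,V_b)+\sqrt{c_2(V_a,V_b)}\;z_{ab},$$
where $c_1,c_2$ are positive kernels and $c_2\ge0$ pointwise. The statement is false if (\ref{growth}) is weakened to $M_n=O(n/\ln n)$.
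\end{teo}

Under (Q) the sequence $\cL_N$ is tight. By a \emph{limit} $\cL$ we mean a limit in distribution of $\cL_N$ along a subsequence.

\begin{teo}
\label{spin}
Assume (Q), with $x\ge0$. Every limit $\cL$ is almost surely the law of an array
\begin{equation}
\label{form}
u(V_a)+u(V_b)+c_1(V_a,V_b)+\sqrt{c_2(V_a,V_b)}\;z_{ab}.
\end{equation}
Here $\int u\,d\rho=0$, the kernels $c_1,c_2$ are positive, $\int c_1(\cdot,v)\,d\rho(v)=0$ and $0\le c_2\le1/\lambda$. The data $\rho,u,c_1,c_2$ may depend on the realization of $\cL$.
\end{teo}

In (\ref{form}) the first two terms are the limit of $u_a+u_b$, and the last two are the limit of $\zeta_{ab}$. A random field removes one of the three unknown functions.

\begin{teo}
\label{const}
Assume (Q) and $x>0$. Then, in every limit, $c_2$ is almost surely equal $\rho\otimes\rho$-a.e.\ to a number $Y$, which may depend on the realization of $\cL$.
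\end{teo}

The other two functions are governed by the two-point function.

\begin{teo}
\label{criterion}
Assume (Q) and $x>0$. Then $c_1=0$ almost surely in every limit if and only if $\|G\|/\sqrt N\to0$ in probability. If this holds, and $D_N$ tends in probability to a constant $D$, then every limit is almost surely the law of
\begin{equation}
\label{gauss}
\sqrt D\,(z_a+z_b)+\sqrt Y\,z_{ab},
\end{equation}
where the $z_a$ are further independent standard Gaussian variables.
\end{teo}

The array (\ref{gauss}) is the thermal part of the limit found in \cite{gt}. In the notation of that paper, $Y=A-2B+C$ and $D=B-C$.

Finally, a covariance bound in all fields can replace both (Q) and the randomness of the field.

\begin{teo}
\label{tilts}
Let $x=0$ and let $\mu_N$ be non-random. Assume that, for all $N$ and all $y\in\mathbb R^N$, the probability measure proportional to $e^{y\cdot\sigma}\mu_N(\sigma)$ has a covariance matrix of norm at most $K$. Then, for each $n$, the L\'evy-Prokhorov distance between the laws of $(\zeta_{ab})_{a<b\le n}$ and $(\sqrt{\chi_N}\,z_{ab})_{a<b\le n}$ tends to zero.
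\end{teo}

For instance, take $\mu_N\propto\exp(\frac12\sigma\cdot\mathsf A\sigma+h\cdot\sigma)$, with any vector $h$ and any symmetric matrix $0\preceq\mathsf A\preceq(1-\varepsilon)I$. The Poincar\'e inequality of \cite{ekz} gives the hypothesis with $K=1/\varepsilon$. When $h=0$ one has $\zeta_{ab}=\sqrt Nq_{ab}$, so the overlaps themselves are asymptotically independent and Gaussian.

\section{Labelled limits}
\label{labels}

We need a version of the Aldous-Hoover representation in which the labels already exist at finite $N$. It is obtained as in the theory of graph limits \cite{ls}.

Let $\cV$ be a countable product of finite sets. The first $r$ coordinates divide $\cV$ into finitely many \emph{cells} of level $r$. For a kernel $f$, let $f^{(r)}$ be its average over products of two such cells, set to zero when a cell has measure zero. If $f\in L^p$ with $p<\infty$, then $f^{(r)}\to f$ in $L^p$. If $f$ is positive, then $f^{(r)}$ is given by a positive semidefinite matrix.

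\begin{teo}
\label{lab}
For each $N$, let $\sigma^1,\sigma^2,\ldots$ be i.i.d.\ and let $R_{ab}=R_N(\sigma^a,\sigma^b)$, with $R_N$ real and symmetric. Assume that $R_{12}$ is tight. There are maps $V_N$ with values in a space $\cV$ as above such that, along a subsequence, the labelled array $(V_N(\sigma^a),R_{ab})$ converges in law. In the limit the labels $V_a$ are i.i.d. Given the labels, the $R_{ab}$, $a<b$, are independent, and the law of $R_{ab}$ is a fixed symmetric function of $(V_a,V_b)$.
\end{teo}

The cut norm of a function $f$ of two replicas is the supremum of $|Ef(\sigma^1,\sigma^2)h(\sigma^1)h'(\sigma^2)|$ over $|h|,|h'|\le1$. Enumerate the rationals as $t_1,t_2,\ldots$ The weak regularity lemma \cite{fk} gives a partition into at most $C_r$ classes, with $C_r$ independent of $N$, such that each $e^{it_jR_{12}}$, $j\le r$, is within $1/r$ in cut norm of its average over the classes. For any finer partition the distance is at most $2/r$. Let the $r$-th coordinate of $V_N$ record the class, and pass to a convergent subsequence.

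Consider
$$E\prod_{a\le n}h_a(V_N(\sigma^a))\prod_{a<b\le n}e^{it_{ab}R_{ab}},$$
where the $t_{ab}$ are rational and the $h_a$ are continuous and bounded by one. Replace the exponentials, one at a time, by their averages over the cells of level $r$. When all replicas except $a,b$ are fixed, the remaining factors form a function of $\sigma^a$ times a function of $\sigma^b$. For large $r$, each replacement therefore costs at most $2/r$. Let $N\to\infty$ and then $r\to\infty$. By martingale convergence, each exponential is replaced by its conditional expectation given $V_a,V_b$. This is the assertion. $\Box$

When all moments are finite, we write
$$m_j(V_1,V_2)=E(R_{12}^j\mid V_1,V_2).$$
\emph{These variables are functions of the unlabelled array.} Indeed, for $p\ge2$ the $p$-th power of the operator $m_j$, evaluated at $(V_1,V_2)$, is the $L^2$ limit of the empirical average of
$$R^j_{1a_1}R^j_{a_1a_2}\cdots R^j_{a_{p-1}2}$$
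over distinct indices $a_i\ge3$. Moreover, with $B=1+ER_{12}^{2j}$, the operator polynomials $m_j-m_j(1-m_j^2/B)^n$ contain only powers $p\ge3$ and converge to $m_j$ in Hilbert-Schmidt norm. In particular, the law of $c_2(V_1,V_2)$ in (\ref{form}) is a measurable function of $\cL$ and does not depend on the representation.

\section{Positivity of the conditional cumulants}
\label{cumulants}

\begin{teo}
\label{pos}
Let $R_{ab}=\tau^a\cdot\tau^b$ be as in Theorem \ref{gram}, assuming only that all the $M_n$ are finite. Suppose that the array, with some choice of labels, converges to a limit of the kind described in Theorem \ref{lab}. Let $c_k(v,v')$ be the $k$-th cumulant of the conditional law of $R_{12}$ given $V_1=v$, $V_2=v'$. Then every $c_k$ is a positive kernel.
\end{teo}

All the $m_j$ and $c_k$ belong to $L^p$ for every finite $p$. For a partition $\pi$ of $\{1,\ldots,k\}$, let $\pi(i)$ be the smallest element of the block containing $i$, and let
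$$\omega(\pi)=(-1)^{|\pi|-1}(|\pi|-1)!\,.$$
This is the M\"obius function of the partition lattice. For any partition $\kappa$, the sum of $\omega(\pi)$ over all $\pi$ coarser than or equal to $\kappa$ is one if $\kappa$ has a single block, and zero otherwise. Define the tensor
$$T(\tau^1,\ldots,\tau^k)=\sum_\pi\omega(\pi)\,\tau^{\pi(1)}\otimes\cdots\otimes\tau^{\pi(k)}.$$
For a second group of replicas $1',\ldots,k'$, the scalar product of the two tensors is
\begin{equation}
\label{TT}
T\cdot T'=\sum_{\pi,\pi'}\omega(\pi)\omega(\pi')\prod_{B\in\pi,\;B'\in\pi'}R_{\min B,\,(\min B')'}^{\;|B\cap B'|}.
\end{equation}
It involves only inner products of distinct replicas.

Fix a function $h$ on $\cV$ depending on finitely many coordinates. For large $r$, put
$$H(v_1,\ldots,v_k)=\sum_Ih(I)\,\rho(I)^{1-k}\prod_{i=1}^k1_I(v_i),$$
where $I$ runs over the cells of level $r$ with $\rho(I)>0$. Evaluate $H$ on the labels of each of the two groups. At finite $N$,
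$$E(HH'\,T\cdot T')=|E(HT)|^2\ge0.$$
Since $H$ is continuous and the moments of $R_{12}$ are bounded, the inequality passes to the limit. There, distinct pairs $(B,B')$ in (\ref{TT}) correspond to conditionally independent entries. We obtain
\begin{equation}
\label{ineq}
E\Big[h(V)h(V')\sum_{\pi,\pi'}\omega(\pi)\omega(\pi')\prod_{B,B'}m_{|B\cap B'|}(W_{\min B},W'_{\min B'})\Big]\ge0.
\end{equation}
Here $V,V'$ are independent with law $\rho$. Given them, the $W_i$ and $W_i'$ are drawn independently from $\rho$ conditioned on the cell of $V$ and of $V'$, respectively.

Each pair $(W_i,W'_l)$ has law $\rho\otimes\rho$ and lies in the same product of cells as $(V,V')$. Hence
$$\|m_j(W_i,W'_l)-m_j(V,V')\|_{L^p}\le2\|m_j-m_j^{(r)}\|_{L^p}\longrightarrow0.$$
Letting $r\to\infty$, we may replace all the arguments in (\ref{ineq}) by $(V,V')$.

It remains to identify the sum. Write $c_\kappa=\prod_{B\in\kappa}c_{|B|}$. By the relation between moments and cumulants, $\prod_{B,B'}m_{|B\cap B'|}$ is the sum of $c_\kappa$ over all partitions $\kappa$ that refine both $\pi$ and $\pi'$. Therefore
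$$\sum_{\pi,\pi'}\omega(\pi)\omega(\pi')\prod_{B,B'}m_{|B\cap B'|}
=\sum_\kappa c_\kappa\Big(\sum_{\pi\ge\kappa}\omega(\pi)\Big)^2=c_k .$$
Thus $E[h(V)h(V')c_k(V,V')]\ge0$ for a dense set of functions $h$. $\Box$

\section{Limit theorem for overlap fluctuations}
\label{limit}

We first prove Theorem \ref{gram}. Take a labelled limit along a further subsequence. A pointwise product of the kernels $c_k$ is again positive. This follows from Schur's product theorem for the matrices $c_k^{(r)}$ and from their convergence in every $L^p$. Consequently, all terms in the expansion
$$ER_{12}^n=\sum_\kappa\iint c_\kappa\,d\rho\,d\rho$$
are non-negative. Take $n=kj$ with $j$ even, and keep only the partitions into $j$ blocks of size $k$:
\begin{equation}
\label{key}
M_{kj}^{kj}\ge\frac{(kj)!}{(k!)^j\,j!}\iint c_k^j\,d\rho\,d\rho .
\end{equation}
Using $j!\le j^j$ and $n!\ge(n/e)^n$, we find
\begin{equation}
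\label{ck}
\|c_k\|_{L^2}\le\|c_k\|_{L^j}\le k!\;j\,\Big(\frac{e\,M_{kj}}{kj}\Big)^k .
\end{equation}

Suppose first that $M_n=O(\sqrt n)$, which is the only case needed for spin systems. For fixed $k$, the right side of (\ref{ck}) is $O(j^{1-k/2})$. Letting $j\to\infty$, we get $c_k=0$ for all $k\ge3$. Almost every conditional law thus has the moments of a Gaussian law, and is Gaussian.

In general, write $M_n=\varepsilon_nn/\ln n$ and choose $j=2^k$. Then (\ref{ck}) gives
$$\|c_k\|_{L^2}\le(8\,\varepsilon_{k2^k})^k.$$
Hence $\sum_kt^k|c_k|$ is integrable for every $t>0$, and $|c_k|^{1/k}\to0$ almost everywhere. By (\ref{growth}), almost every conditional law has an entire characteristic function. This function equals $e^f$, where $f(t)=\sum_kc_k(it)^k/k!$ is entire of exponential type zero. We now use Ostrovskii's extension of the Marcinkiewicz theorem \cite[Ch.~II]{lo}: if $e^f$ is a characteristic function, with $f$ entire and $\ln^+\max_{|t|=r}|f(t)|=o(r)$, then $f$ is a polynomial of degree at most two. The conditional laws are therefore Gaussian, with mean $c_1$ and variance $c_2$.

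For the last claim, let $\tau$ be the indicator vector of a uniformly chosen $N$-element subset of $\{1,\ldots,N^2\}$. The $R_{ab}$ converge to independent Poisson variables of mean one. The factorial moments of $R_{12}$ are at most one, so $M_n=O(n/\ln n)$. By the remark ending Section \ref{labels}, the conditional laws are Poisson in every representation. $\Box$

\medskip
We turn to Theorem \ref{spin}. By the theorems of Prokhorov and Skorokhod, we may realize a subsequence of samples on one probability space, in such a way that $\cL_N$ and $K_N$ converge almost surely. It is then enough to consider a non-random sequence of states with $K_N$ bounded.

Apply Theorem \ref{lab} to $\xi_{ab}$. The variable $u_1$ is within $O(L^{-1/2})$ in $L^2$ of the average of $\xi_{1b}$ over $L$ other replicas, uniformly in $N$. So the $u_a$ converge jointly with the labelled array, and their limits are $u(V_a)$, where $u(V_1)=E(\xi_{12}\mid V_1)$. By (\ref{dec}), the labelled array $\zeta_{ab}$ also converges, and its entries are conditionally independent in the limit. Jensen's inequality gives
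$$\|\zeta_{12}\|_{L^n}\le3\|\xi_{12}\|_{L^n}\le C\sqrt n.$$
The preceding proof applies to $\zeta_{ab}=\tau^a\cdot\tau^b$ and yields (\ref{form}). Finally, $Ee^{\lambda\xi_{12}^2/2}$ is finite in the limit, by Fatou's lemma. This forces $c_2\le1/\lambda$. $\Box$

\section{Fluctuations in a random field}
\label{field}

We first describe the effect of a weak additional field. Fix $S>0$, let $\eta$ be a standard Gaussian vector, and put
$$\Omega'(\sigma)\propto\Omega(\sigma)\exp\big(\sqrt S\,N^{-1/4}\,\eta\cdot\sigma\big).$$
This adds $S/\sqrt N$ to the variance of the field. Let $\cL_N'$ be the law of the thermal fluctuations of the overlaps in the state $\Omega'$.

\begin{teo}
\label{evol}
Let $\Omega$ be a non-random sequence of states with $K_N$ bounded, whose labelled array converges to (\ref{form}). Along a subsequence, $\cL'_N$ converges in distribution to a random law $\cL'$ with the following description.

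There are a random probability measure $\rho'$ on $\cV$ and a random variable $Z>0$ such that, for all $n$,
\begin{equation}
\label{density}
E\big[Z^n\rho'^{\otimes n}\big]=\exp\Big(\sum_{a<b\le n}\big(Sc_1+\tfrac{S^2}2c_2\big)(v_a,v_b)-S\sum_{a\le n}u(v_a)\Big)\rho^{\otimes n}.
\end{equation}
Almost surely, $\cL'$ is the law of the array
\begin{equation}
\label{new}
u(V_a)+u(V_b)+(c_1+Sc_2)(V_a,V_b)+\sqrt{c_2(V_a,V_b)}\;z_{ab}
\end{equation}
minus its mean, with labels drawn from $\rho'$. Let $\Pi$ be the projection orthogonal to the constants in $L^2(\rho')$, and let $c_1'=\Pi(c_1+Sc_2)\Pi$. Then, almost surely,
\begin{equation}
\label{var}
\Var_{\rho'\otimes\rho'}(c_2)\le\frac2{\lambda S}\,\|c_1'\|\le\frac2{\lambda S}\,\cL'(\xi_{12}^2)^{1/2}.
\end{equation}
\end{teo}

In the proof, $\tau,u,\zeta,\xi$ and the labels always refer to $\Omega$. Since $|\sigma|^2=N$, the quantity $|\tau|^2+2u$ does not depend on $\sigma$. Hence $\Omega'=\ell\,\Omega/Z_N$, where
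$$\ell=\exp\big(\sqrt S\,\eta\cdot\tau-\tfrac S2|\tau|^2-Su\big),\qquad Z_N=\Omega(\ell).$$
Gaussian integration gives, for any function $F$ of $n$ replicas,
\begin{equation}
\label{replica}
E\big[Z_N^n\,\Omega'(F)\big]=\Omega\Big(F\exp\Big(S\sum_{a<b\le n}\zeta_{ab}-S\sum_{a\le n}u_a\Big)\Big).
\end{equation}
The exponential has bounded moments of all orders, because $K_N$ is bounded. The same is therefore true of $Z_N$.

Next, $1/Z_N$ is bounded in probability, by an argument of Talagrand \cite[Sec.~2.2]{tal03}. We have $EZ_N\ge1$, and (\ref{replica}) bounds both $EZ_N^2$ and
$$E|\nabla_\eta Z_N|^2=S\,E[Z_N^2\,\Omega'(\zeta_{12})].$$
By the Paley-Zygmund and Markov inequalities, there is a constant $C$ such that the set
$$\mathcal A=\{\eta:\ Z_N\ge1/2,\ |\nabla_\eta\ln Z_N|\le C\}$$
has probability at least $1/C$. Since $\ln Z_N$ is convex in $\eta$,
$$\ln Z_N\ge-\ln2-C\,{\rm dist}(\eta,\mathcal A).$$
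This distance is bounded in probability, by Gaussian concentration.

Let $\cM_N$ be the law of the labelled array $(V_N(\sigma^a),\xi_{ab})$ under $\Omega'$. By (\ref{replica}) and the bound on $1/Z_N$, every moment $\Omega'(|\xi_{12}|^p)$ is bounded in probability. So $(\cM_N,Z_N)$ converges in distribution, along a subsequence and together with these moments, to some $(\cM,Z)$ with $Z>0$. Under $\cM$, disjoint groups of replicas are independent, and the labels are i.i.d.\ with some law $\rho'$.

Formula (\ref{replica}) passes to the limit for bounded continuous $F$. It thus identifies the measure $E[Z^n\cM]$ on $n$ replicas. Weighting a Gaussian law ${\cal N}(c_1,c_2)$ by $e^{S\zeta}$ produces ${\cal N}(c_1+Sc_2,c_2)$, with total mass $\exp(Sc_1+S^2c_2/2)$. Under $E[Z^n\cM]$, the labels therefore have the measure (\ref{density}), and given the labels the array is distributed as (\ref{new}).

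To obtain the same statement for $\cM$ itself, take a bounded function $F$ of the labelled array of $n$ replicas. Subtract from it its conditional expectation given the labels, computed from (\ref{new}), and call the difference $\tilde F$. Using two disjoint groups of replicas,
$$E\big[Z^{2n}\cM(\tilde F)^2\big]=E\big[Z^{2n}\cM(\tilde F\otimes\tilde F)\big]=0.$$
So $\cM(\tilde F)=0$ almost surely. A countable family of functions $F$ shows that $\cM$ is the law of (\ref{new}), with labels drawn from $\rho'$. Subtracting the mean gives $\cL'$.

It remains to prove (\ref{var}). The density in (\ref{density}) belongs to $L^2$, and $c_i^{(r)}\to c_i$ in $L^4(\rho\otimes\rho)$ for $i=1,2$. By the Cauchy-Schwarz inequality,
$$E\Big[Z^2\iint(c_i-c_i^{(r)})^2\,d\rho'\,d\rho'\Big]\longrightarrow0.$$
Thus $c_i^{(r)}\to c_i$ in $L^2(\rho'\otimes\rho')$ almost surely, along a subsequence of $r$. In particular $c_1$ and $c_2$ are positive also with respect to $\rho'$, and
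$$S\,\|\Pi c_2\Pi\|\le\|c_1'\|.$$

Write $c_2^{(r)}(v,v')=y(v)\cdot y(v')$, with vectors satisfying $|y|^2\le1/\lambda$. Let $\bar y$ and $\Sigma$ be the mean and the covariance matrix of $y$ under $\rho'$. Then $\|\Sigma\|=\|\Pi c_2^{(r)}\Pi\|$, and
$$\Var_{\rho'\otimes\rho'}(c_2^{(r)})=\Tr\Sigma^2+2\,\bar y\cdot\Sigma\bar y\le\frac2\lambda\,\|\Sigma\|.$$
Letting $r\to\infty$ gives the first inequality in (\ref{var}). The second holds because $c_1'(V_1,V_2)$ is an orthogonal projection of the centered variable $\xi_{12}$. $\Box$

\medskip
To prove Theorem \ref{const}, we regard the given system as the result of such a perturbation, with $S$ arbitrarily large. For $x>0$, the Gaussian fields on $N$ sites with variances $x$ and $x\pm S/\sqrt N$ have bounded relative entropies in both directions. They are therefore mutually contiguous. In particular, the state $\Omega^-$ with field variance $x-S/\sqrt N$ satisfies (Q) with the same $\lambda$. We may construct $\Omega$ as $(\Omega^-)'$.

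Fix a limit $\cL$, and let $\mathcal Q_N$ be the conditional law of $\cL_N$ given $\Omega^-$. The sequence $\mathcal Q_N$ is tight. By Skorokhod's theorem, we may assume along a subsequence that $\mathcal Q_N\to\mathcal Q$ and that $K_N(\Omega^-)$ is bounded, almost surely. Apply Theorem \ref{evol} to almost every such sequence $\Omega^-$, after extracting a labelled limit. It shows that $\mathcal Q$ is carried by laws for which
$$\Var c_2(V_1,V_2)\le\frac2{\lambda S}\,\cL(\xi_{12}^2)^{1/2}.$$
Both sides are functions of the law of the array, by Section \ref{labels}. Since $E\mathcal Q$ is the distribution of $\cL$, the inequality holds almost surely for $\cL$. Now let $S\to\infty$. $\Box$

\medskip
For Theorem \ref{criterion}, observe that
\begin{equation}
\label{trace}
N^{-3/2}\Tr G^3=\Omega(\zeta_{12}\zeta_{23}\zeta_{31})\longrightarrow\Tr c_1^3,
\end{equation}
jointly with $\cL_N$. The kernel $c_1$ is positive, and $\chi_N$ is bounded in probability. The first assertion thus follows from $\|G\|^3\le\Tr G^3\le\|G\|\Tr G^2$.

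For the second, contiguity gives $D_N(\Omega')\to D$ in probability, for every $S$. We include in the Skorokhod representation the conditional expectations of $\min(1,|D_N(\Omega')-D|)$ given $\Omega$, for all rational $S>0$. The convergence then holds conditionally on almost every sequence $\Omega$, and we apply Theorem \ref{evol} with $c_1=0$ and $c_2=Y$.

Formula (\ref{density}) with $n=2$ shows that $\rho'(h)=0$ almost surely whenever $h$ is bounded and $\rho(he^{-Su})=0$. Hence $\rho'\propto e^{-Su}\rho$. By (\ref{new}), the limit of $D_N(\Omega')$ is $\Var_{\rho'}(u)$. Therefore
$$\frac{d^2}{dS^2}\ln\int e^{-Su}\,d\rho=D$$
for all rational $S>0$, and by analyticity for all real $S$. Since $u$ is centered, its law is ${\cal N}(0,D)$. $\Box$

\medskip
Finally we prove Theorem \ref{tilts}. The hypothesis bounds the Hessian of the logarithmic Laplace transform, so that
$$\Omega\big(e^{y\cdot(\sigma-m)}\big)\le e^{K|y|^2/2}\qquad\hbox{for all }y.$$
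Since $|m|\le\sqrt N$ and $|\sigma-m|\le2\sqrt N$, both $u$ and $\zeta_{12}$ are uniformly sub-Gaussian, and (Q) holds. The same is true for every realization of $\Omega'$.

Take a labelled limit. For both $\Omega$ and $\Omega'$ we have $\Tr G^3\le K^3N$, so (\ref{trace}) gives $c_1=0$ and $c_1'=0$. By (\ref{var}), $c_2$ is almost surely constant with respect to $\rho'\otimes\rho'$. The density in (\ref{density}) with $n=4$ is strictly positive. Hence $c_2(v_1,v_2)=c_2(v_3,v_4)$ holds $\rho^{\otimes4}$-a.e., and $c_2$ is constant. Its value is the limit of $\chi_N=\Omega(\zeta_{12}^2)$. Every subsequence contains a further one to which this applies. $\Box$

\section{Examples}
\label{examples}

Three examples, all satisfying (Q), show that each unknown function in (\ref{form}) is needed.

\medskip\noindent
\emph{Without a field, $c_2$ need not be constant.} Let $x=0$ and let $N$ be even. Take the equal mixture of the uniform measure on the cube and the uniform measure on the configurations with $\sigma_{2i-1}=\sigma_{2i}$ for all $i$. Hoeffding's inequality gives (Q). Here $u=0$ and $c_1=0$. The variance $c_2$ is $2$ when both replicas come from the second component, and $1$ otherwise.

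\medskip\noindent
\emph{In a field, $c_1$ need not vanish.} Let $x>0$ and $L=\lfloor\sqrt N\rfloor$. Form $\lfloor\sqrt L\rfloor$ disjoint blocks of $L$ spins, force the spins in each block to agree, and leave the other spins free. Block $b$ feels a total field $h_b$ of variance $xL$. With probability bounded away from zero, some block has $|h_b|\le1$, and then $\|G\|\ge L/\cosh^2(1)$.

To check (Q), note that the expected number of blocks with $|h_b|\le t$ is $O(t)$. By Chernoff's bound and a union bound, the $j$-th smallest $|h_b|$ is at least $cj-X$ for all $j$, where $c>0$ is a constant and $X$ is bounded in probability. Two replicas disagree on block $b$ with probability at most $2e^{-2|h_b|}$. They therefore disagree on exactly $j$ blocks with probability at most
$$\exp\Big(-\frac{cj^2}2+Xj+2\sum_be^{-|h_b|}\Big),$$
and the last sum has bounded expectation. Each disagreement changes $\sqrt Nq_{12}$ by at most $2$. Together with Hoeffding's inequality for the free spins, this gives (Q).

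\medskip\noindent
\emph{In a field, $u$ need not be Gaussian, even if $c_1=0$.} Let $h,x>0$ and
$$\mu_N(\sigma)\propto e^{h\sum_i\sigma_i}\Big(2+\cos\Big(N^{-1/2}\sum_i\sigma_i\Big)\Big).$$
Let $\Omega^0$ be the product state obtained by omitting the last factor. The density of $\Omega$ with respect to $\Omega^0$ lies in $[1/3,3]$. So (Q) holds, $\|G\|\le3$ and $|m-m^0|=O(1)$. It follows that $u$ differs from $u^0$ by a constant and a negligible term.

Under $\Omega^0$, the variables $u^0$ and $N^{-1/2}\sum_i(\sigma_i-m_i^0)$ are asymptotically jointly Gaussian. Their covariance is the mean of $\tanh(h+\sqrt xJ_1)\cosh^{-2}(h+\sqrt xJ_1)$, which is positive. Every limit law of $u^0$ under $\Omega$ therefore has a Gaussian density multiplied by a non-constant periodic function.

\section{Conclusions and outlook}
\label{outlook}

For any Hamiltonian, the quadratic coupling bound implies that the limiting overlap fluctuations are conditionally Gaussian. In a Gaussian random field, it also implies that the conditional variance is common to all pairs of replicas. What remains specific to a model is the value of this variance, the functions $u$ and $c_1$ of the labels, and the fluctuations of $\Omega(q_{12})$ from sample to sample.

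Two questions are left open. The first is whether, in a random field, a bound on the second moment of $\xi_{12}$ can replace (Q). The second concerns the SK interaction itself. The equation for the derivative in $t$ of the characteristic function of the overlaps, used in \cite{gt}, has coefficients independent of $N$. It would be interesting to solve it for initial data of the form (\ref{form}), as Theorem \ref{evol} does for the field.

\end{document}
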